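\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bs}{\mathbf{s}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\bm{\gamma}}\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\hS}{\widehat{\mathbf{S}}}\newcommand{\um}{\underline{m}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\RR}{\mathbb{R}}\newcommand{\CC}{\mathbb{C}}
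\newcommand{\rE}{\mathrm{E}}\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Central Limit Theorems for\\[3pt]
Centralized Sample Covariance Matrices and \emph{F}-matrices}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract.}
Linear spectral statistics of a large sample covariance matrix or $F$-matrix keep their
Gaussian limit when the sample means are subtracted, if every sample size in the centering
term is lowered by one. We give a short proof of this result of Zheng and Bai. Interlacing
and a law of large numbers for one quadratic form show that subtracting the means shifts a
statistic by an asymptotically constant amount, whatever the distribution of the data. The
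constant need not be computed, because the theorem is immediate for Gaussian data.
\end{quotation}

\section{Introduction}

Let $\bX=(X_{jk})$ and $\bY=(Y_{jk})$ be independent random matrices of sizes $p\times n$
and $p\times N$, both real or both complex. Their entries are independent, with mean $0$ and
variance $1$, and their laws may vary with $j$, $k$ and $p$. Write $\bX_k$ for the columns of
$\bX$ and $\bar\bX$ for their average. Given a non-random non-negative definite matrix
$\bT_p$, the \emph{centralized} and the \emph{simplified} sample covariance matrices are
\[
\bS_x=\frac1{n-1}\sum_{k=1}^n\bT_p^{1/2}(\bX_k-\bar\bX)(\bX_k-\bar\bX)^*\bT_p^{1/2},
\qquad
\bB_x=\frac1n\bT_p^{1/2}\bX\bX^*\bT_p^{1/2}.
\]
Define $\bS_y$ and $\bB_y$ from $\bY$ in the same way. The corresponding $F$-matrices are
$\bF=\bS_x\bS_y^{-1}$ and $\bG=\bB_x\bB_y^{-1}$. An invertible $\bT_p$ does not affect their
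spectra, so we take $\bT_p=\bI$ when discussing them.

Central limit theorems (CLTs) for linear spectral statistics (LSS) of $\bB_x$ and $\bG$ are
due to Bai and Silverstein (2004) and Zheng (2012). Pan (2014) found that subtracting the
sample mean changes the asymptotic mean. Zheng and Bai (2013) showed that, for $\bS_x$ and
$\bF$, the whole change is absorbed by writing $n-1$ and $N-1$ for $n$ and $N$ in the
centering term. Zheng, Bai and Yao (2015) developed this as the \emph{substitution
principle}. The proof of Zheng and Bai expands the resolvent to third order and estimates
the resulting multiple sums, one of which splits into 36 products. It then matches their
limit with the change in the centering term and verifies tightness on a contour.

In this note we obtain both theorems from the same two known CLTs by a shorter route. Put
$\bs_x=\bT_p^{1/2}\bar\bX$, so that
\begin{equation}\label{rankone}
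\bS_x=\frac n{n-1}\,\hS_x,\qquad \hS_x=\bB_x-\bs_x\bs_x^*.
\end{equation}
The proof rests on three observations.
\begin{enumerate}
\item The ratio of the characteristic polynomials of $\hS_x$ and $\bB_x$ is
$1-\bs_x^*(\bB_x-z\bI)^{-1}\bs_x$. Its limit at a fixed non-real $z$ is found by removing a
single column, without truncation.
\item By interlacing, this pointwise limit already makes $\tr g(\bS_x)-\tr g(\bB_x)$
converge, for smooth $g$, to a constant that does not depend on the laws of the entries. No
tightness argument is needed.
\item For Gaussian data, $\bS_x$ is a simplified matrix of sample size $n-1$. Hence the
constant must cancel the change in the centering term, and neither has to be evaluated.
\end{enumerate}
The $F$-matrix only requires a second rank-one step.

The ingredients have the following origins. Pan and Zhou (2011) used (\ref{rankone}) and
proved a CLT for the above quadratic form when the entries are real and identically
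distributed and $\bT_p=\bI$. Pan (2014) also starts from the rank-one decomposition. The
second observation is a matrix case of the spectral shift formula of Krein (1953); for
related results on a random matrix and its minor, see Bufetov (2013) and Cipolloni and
Erd\H{o}s (2020). The Gaussian identity is classical and was the stated motivation of Zheng
and Bai (2013). Here it becomes a step of the proof.

Section \ref{s2} states the theorems and the results we quote. Sections \ref{s3} and
\ref{s4} contain the proofs, and Section \ref{s5} supplies the two lemmas they use. The
Appendix concerns $\bB_x$ alone and is needed only for test functions outside the class
treated by Bai and Silverstein.

\section{Main Results}\label{s2}

Let $F^{\bA}$ denote the empirical spectral distribution (ESD) of $\bA$, and write
$y_n=p/n$, $y_{n-1}=p/(n-1)$, and similarly for $N$. Let $F^{y,H}$ be the
Mar\v cenko--Pastur law with ratio $y$ and population spectrum $H$. If $m$ is its Stieltjes
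transform and $z\in\CC^+$, then $\um(z)=ym(z)-(1-y)/z$ is the only solution in $\CC^+$ of
\begin{equation}\label{MP}
z=-\frac1{\um}+y\int\frac{t\,dH(t)}{1+t\um}.
\end{equation}
Test functions are real Borel functions on $\RR$. Such a function is \emph{analytic near} a
set if it is real analytic on an open neighbourhood of that set. We put $\kappa=2$ in the
real case, where $\bT_p$ is real as well, and $\kappa=1$ in the complex case.

\begin{thm}\label{thm1}
Suppose that
\begin{itemize}
\item[(a)] $(np)^{-1}\sum_{j,k}\rE|X_{jk}|^4\mathbf 1_{\{|X_{jk}|\ge\eta\sqrt n\}}\to0$ for
every $\eta>0$;
\item[(b)] $\rE|X_{jk}|^4=1+\kappa$, and $\rE X_{jk}^2=0$ in the complex case;
\item[(c)] $y_n\to y\in(0,\infty)$;
\item[(d)] $\|\bT_p\|$ is bounded and $H_p=F^{\bT_p}$ converges weakly to $H$.
\end{itemize}
Let $f$ be analytic near a compact set $\cK$ which contains, apart possibly from the origin,
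the supports of $F^{y,H}$ and of $F^{y_{n-1},H_p}$ for all large $p$. Then the variables
\[
X_p(f)=p\int f\,d\big(F^{\bS_x}-F^{y_{n-1},H_p}\big)
\]
are tight and converge weakly to a Gaussian variable $X_f$, where
\begin{align}
\rE X_f&=-\frac{\kappa-1}{2\pi i}\oint f(z)\,
\frac{y\int\um^3t^2(1+t\um)^{-3}dH(t)}{\big(1-y\int\um^2t^2(1+t\um)^{-2}dH(t)\big)^2}\,dz,
\label{mean}\\
\Cov(X_f,X_g)&=-\frac{\kappa}{4\pi^2}\oint\!\!\oint f(z_1)g(z_2)\,
\frac{\um'(z_1)\um'(z_2)}{(\um(z_1)-\um(z_2))^2}\,dz_1dz_2.\label{cov}
\end{align}
The contours are the positively oriented boundaries of small nested neighbourhoods of $\cK$.
\end{thm}

\begin{rem}
The theorem covers every $f$ analytic near the interval
\[
I=\Big[\mathbf 1_{\{y<1\}}(1-\sqrt y)^2\liminf\lambda_{\min}(\bT_p),\
(1+\sqrt y)^2\limsup\lambda_{\max}(\bT_p)\Big],
\]
with $\cK$ a slightly larger interval. This is the meaning given to ``the support'' in
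Zheng, Bai and Yao (2015, (2.2)). Zheng and Bai (2013) speak of the support with the origin
excluded, and the set $\cK$ makes that wording precise. Without such a condition $X_p(f)$
may be undefined. For example, the centering term is infinite for $f(x)=1/x$, $\bT_p=\bI$
and $p=n-1$, and a spike of $\bT_p$ can put mass far from the support of $F^{y,H}$.
\end{rem}

Let $F_{(y_1,y_2)}$ be the limiting spectral distribution of the $F$-matrix. It has mass
$(1-1/y_1)_+$ at the origin, and the rest of its mass lies on
\[
J=\left[\frac{(1-h)^2}{(1-y_2)^2},\ \frac{(1+h)^2}{(1-y_2)^2}\right],
\qquad h=\sqrt{y_1+y_2-y_1y_2}.
\]

\begin{thm}\label{thm2}
Suppose that $\bX$ satisfies (a), and that $\bY$ satisfies (a) with $N$ in place of $n$. Let
$\rE|X_{jk}|^4=\beta_x+1+\kappa$ and $\rE|Y_{jk}|^4=\beta_y+1+\kappa$, with
$\rE X_{jk}^2=\rE Y_{jk}^2=0$ in the complex case. Let $y_n\to y_1\in(0,\infty)$ and
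$y_N\to y_2\in(0,1)$. If $f$ is analytic near $J$, then
\[
W_p(f)=p\int f\,d\big(F^{\bF}-F_{(y_{n-1},y_{N-1})}\big)
\]
converges weakly to the Gaussian variable $W_f$ of Zheng (2012), recalled in (Q2) below.
\end{thm}

Both statistics are linear in $f$. Joint convergence for several test functions, and hence
the case of complex-valued $f$, follows by the Cram\'er--Wold device.

We quote the following results, all of which concern the simplified matrices.
\begin{itemize}
\item[(Q1)] Under (a)--(d), if $f$ is analytic near $I$, then
$X_p^0(f)=p\int f\,d(F^{\bB_x}-F^{y_n,H_p})$ converges weakly to the Gaussian variable given
by (\ref{mean})--(\ref{cov}), with contours enclosing $I$. See Bai and Silverstein (2004,
Theorem 1.1), and Bai and Silverstein (2010, Theorem 9.10) for non-identically distributed
entries.
\item[(Q2)] Under the assumptions of Theorem \ref{thm2},
$W_p^0(f)=p\int f\,d(F^{\bG}-F_{(y_n,y_N)})$ converges weakly to a Gaussian variable $W_f$.
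Its law is determined by $y_1,y_2,\kappa,\beta_x,\beta_y$ and the restriction of $f$ to $J$.
See Zheng (2012).
\item[(Q3)] Under the respective assumptions, $F^{\bB_x}\to F^{y,H}$ and
$F^{\bG}\to F_{(y_1,y_2)}$ weakly in probability, and $\|\bB_y^{-1}\|=O_P(1)$. See Bai and
Yin (1993) and Bai and Silverstein (2010, Chapter 4 and Section 9.7).
\end{itemize}

\section{The Proof of Theorem \ref{thm1}}\label{s3}

{\bf Step 1. Centralizing causes a constant shift.}
Let $g\in C_c^\infty(\RR)$. For $z\in\CC^+$, Lemma \ref{quad} with $\bC=\bI$ and (Q3) give
\[
\frac{\det(\hS_x-z\bI)}{\det(\bB_x-z\bI)}=1-\bs_x^*(\bB_x-z\bI)^{-1}\bs_x\toP1-yL(z),
\qquad L(z)=\int\frac{t\,dF^{y,H}(t)}{t-z}.
\]
Since $\Im L(z)=\Im z\int t|t-z|^{-2}dF^{y,H}(t)$, the number $L(z)$ is either non-real or
zero. Thus the limit is not in $(-\infty,0]$, and by Lemma \ref{shift},
$\tr g(\hS_x)-\tr g(\bB_x)$ tends in probability to a constant determined by $g$, $y$ and
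$H$.

To account for the factor $n/(n-1)$, note that as $c\to1$,
\begin{equation}\label{taylor}
g(ct)-g(t)=(c-1)\,tg'(t)+O\big((c-1)^2\big)\quad\text{uniformly in }t.
\end{equation}
By interlacing, $F^{\hS_x}$ has the same limit as $F^{\bB_x}$. Hence
$\tr g(\bS_x)-\tr g(\hS_x)$ tends in probability to $y\int tg'(t)\,dF^{y,H}(t)$. The two
centering terms are non-random, so
\begin{equation}\label{const}
X_p(g)=X_p^0(g)+c_p(g)+o_P(1),
\end{equation}
where the numbers $c_p(g)$ \emph{do not depend on the laws of the entries}.

\medskip\noindent
{\bf Step 2. Gaussian data identify the shift.}
Call a smooth function $\phi:\RR\to[0,1]$ a \emph{cutoff} if it equals $1$ near $\cK$, has
compact support in the neighbourhood where $f$ is analytic, and vanishes near $0$ in case
$0\notin\cK$. For every cutoff,
\begin{equation}\label{base}
X_p^0(\phi f)\Rightarrow X_f,\qquad X_p^0(\phi)\toP0.
\end{equation}
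If $\cK$ is an interval containing $I$, this is (Q1), because $\phi=1$ near $I$ and
$X_p^0(1)=0$. For other sets $\cK$ it is deduced from (Q1) in the Appendix.

Let $g$ be $\phi f$ or $\phi$, and for the moment let the entries of $\bX$ be standard
complex Gaussian. By rotation invariance, $\bS_x$ has the law of a simplified matrix of
sample size $n-1$. Applying (\ref{base}) with sample sizes $n-1$ and $n$, we see that
$X_p(g)$ and $X_p^0(g)$ have the same weak limit. By (\ref{const}), the sequence $c_p(g)$ is
bounded, and this limit law is invariant under translation by any of its limit points.
Therefore $c_p(g)\to0$.

The numbers $c_p(g)$ are the same for the original entries. So (\ref{const}) and
(\ref{base}) give
\begin{equation}\label{cut}
X_p(\phi f)\Rightarrow X_f,\qquad X_p(\phi)\toP0.
\end{equation}

\medskip\noindent
{\bf Step 3. Removing the cutoff.}
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\bS_x$, and let
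$r=\min(n-1,\rank\bT_p)$. Then $\lambda_i=0$ for $i>r$. These zeros cancel the atom of
$pF^{y_{n-1},H_p}$ at the origin, whose mass is $p-r$ (Silverstein and Choi, 1995). The rest
of that measure lies in $\cK$. Thus, for large $p$,
\[
X_p(f)-X_p(\phi f)=\sum_{i\le r}\big(1-\phi(\lambda_i)\big)f(\lambda_i).
\]
Taking $f=1$ and using (\ref{cut}), we get $\sum_{i\le r}(1-\phi(\lambda_i))\toP0$. So
$\lambda_1,\dots,\lambda_r\in\supp\phi$ with probability tending to one. This holds for every
cutoff, in particular for one supported in $\{\phi=1\}$. Hence $X_p(f)=X_p(\phi f)$ with
probability tending to one, and $X_p(f)\Rightarrow X_f$. Tightness follows from weak
convergence. \qed

\section{The Proof of Theorem \ref{thm2}}\label{s4}

Define $\bs_y$ and $\hS_y$ as in (\ref{rankone}). By (Q3) and Lemma \ref{quad}, applied to
$\bY$ with $\bC=\mathbf 0$,
\[
\det\hS_y/\det\bB_y=1-\bs_y^*\bB_y^{-1}\bs_y\toP1-y_2>0.
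\]
In particular, $\bF$ exists with probability tending to one. We pass from $\bG$ to $\bF$
through
\[
\bG_1=\hS_x\bB_y^{-1},\qquad \bG_2=\hS_x\hS_y^{-1},\qquad
\bF=c\,\bG_2,\quad c=\frac{n(N-1)}{(n-1)N}.
\]
The spectra of $\bG$ and $\bG_1$ are those of $\bB_y^{-1/2}\bB_x\bB_y^{-1/2}$ and
$\bB_y^{-1/2}\hS_x\bB_y^{-1/2}$. The spectra of $\bG_1$ and $\bG_2$ are those of
$\hS_x^{1/2}\bB_y^{-1}\hS_x^{1/2}$ and $\hS_x^{1/2}\hS_y^{-1}\hS_x^{1/2}$. In each pair the
two Hermitian matrices differ by rank at most one, so all these ESDs tend to
$F_{(y_1,y_2)}$.

Now put $L(z)=\int t(t-z)^{-1}dF_{(y_1,y_2)}(t)$. Apply Lemma \ref{quad} to $\bX$ with
$\bC=\bB_y$, and to $\bY$ with $\bC=\hS_x$ at the point $1/z$. Its hypothesis holds both
times because $\|\bB_y^{-1}\|=O_P(1)$. The traces in the lemma are
$n^{-1}\tr\bG(\bG-z\bI)^{-1}$ and $N^{-1}\tr(\bI-\bG_1/z)^{-1}$, with limits $y_1L(z)$ and
$y_2(1-L(z))$. Therefore
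\begin{align*}
\frac{\det(\bG_1-z\bI)}{\det(\bG-z\bI)}
&=1-\bs_x^*(\bB_x-z\bB_y)^{-1}\bs_x\toP1-y_1L(z),\\
\frac{\det(\bG_2-z\bI)}{\det(\bG_1-z\bI)}
&=\frac{1-\bs_y^*(\bB_y-z^{-1}\hS_x)^{-1}\bs_y}{1-\bs_y^*\bB_y^{-1}\bs_y}
\toP1+\frac{y_2}{1-y_2}L(z).
\end{align*}
As before, neither limit lies in $(-\infty,0]$. Use Lemma \ref{shift} twice, and then
(\ref{taylor}) with $p(c-1)\to y_1-y_2$. For $g\in C_c^\infty(\RR)$ this gives
\[
W_p(g)=W_p^0(g)+c_p(g)+o_P(1),
\]
with numbers $c_p(g)$ that do not depend on the laws of the entries.

Let $\cK$ be a compact interval near which $f$ is analytic and whose interior contains $J$.
For large $p$ it contains the support of $F_{(y_{n-1},y_{N-1})}$, apart possibly from the
origin. For a cutoff $\phi$, (Q2) gives $W_p^0(\phi f)\Rightarrow W_f$ and
$W_p^0(\phi)\toP0$. If both samples are Gaussian, $\bF$ has the law of $\bG$ with sample
sizes $n-1$ and $N-1$. As in Step 2, this forces $c_p(\phi f)\to0$ and $c_p(\phi)\to0$. Hence
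$W_p(\phi f)\Rightarrow W_f$ and $W_p(\phi)\toP0$ for the original entries. Step 3, with
$r=\min(n-1,p)$, removes the cutoff. \qed

\section{Technical Lemmas}\label{s5}

In this section we assume only that $p/n$ and the fourth moments of the entries are bounded.
Let $\bGa$ be a non-random $p\times p$ matrix of bounded norm, and put
\[
\bg_j=n^{-1/2}\bGa\bX_j,\qquad \bB=\sum_{j=1}^n\bg_j\bg_j^*,\qquad
\bs=n^{-1/2}\sum_{j=1}^n\bg_j .
\]
The choice $\bGa=\bT_p^{1/2}$ gives $\bB_x$ and $\bs_x$. Fix $z=u+iv$ with $v\ne0$, and let
$\bR=(\bB-z\bI)^{-1}$. Define $\bB_j$, $\bs_j$ and $\bR_j$ by omitting $\bg_j$, and let
$\rE_j$ denote expectation over $\bg_j$ alone. Constants $K$ depend only on $z$ and the
bounds just assumed.

We recall three elementary facts. First, with $\beta_j=(1+\bg_j^*\bR_j\bg_j)^{-1}$, the
Sherman--Morrison formula reads
\begin{equation}\label{SM}
\bR=\bR_j-\beta_j\bR_j\bg_j\bg_j^*\bR_j,\qquad
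\bg_j^*\bR=\beta_j\bg_j^*\bR_j,\qquad \bg_j^*\bR\bg_j=1-\beta_j .
\end{equation}
Since $|\Im(z/\beta_j)|\ge|v|$ and $|\Im(1/\beta_j)|=|v|\,\|\bR_j\bg_j\|^2$, we have
\begin{equation}\label{bounds}
|\beta_j|\le|z|/|v|,\qquad |\tr(\bR-\bR_j)\bM|\le\|\bM\|/|v|
\end{equation}
for every matrix $\bM$. Second, for non-random $\bx$ and $\bM$, expanding in the independent
entries gives
\begin{equation}\label{mom}
\rE|\bx^*\bg_j|^4\le K\|\bx\|^4/n^2,\qquad
\Var(\bg_j^*\bM\bg_j)\le K\|\bM\|^2/n,\qquad \rE\|\bs_j\|^4\le K .
\end{equation}
For the last bound, note that the coordinates of $n^{-1/2}\sum_{k\ne j}\bX_k$ have bounded
fourth moments. Third, if $Z$ and $Z_j$ are functions of the columns and $Z_j$ does not
involve the $j$th one, the Efron--Stein inequality (Steele, 1986) says that
\begin{equation}\label{ES}
\Var Z\le\sum_{j=1}^n\rE|Z-Z_j|^2 .
\end{equation}

\begin{lem}\label{quad}
Let $\bC$ be a non-negative definite random matrix, independent of $\bX$, with
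$\|(\bB+\bC)^{-1}\|=O_P(1)$. Then for every non-real $z$,
\[
Q(\bC):=\bs^*(\bB-z\bC)^{-1}\bs-\frac1n\tr\bB(\bB-z\bC)^{-1}\toP0 .
\]
\end{lem}

\begin{proof}
We first show that $Q=Q(\bI)$ satisfies $\rE|Q|^2\le K/n$. Put
$\alpha_j=\bg_j^*\bR_j\bs_j$ and $\tilde\alpha_j=\bs_j^*\bR_j\bg_j$. By (\ref{mom}), both have
fourth absolute moments at most $K/n^2$.

For the mean, write $\bs=\bs_j+n^{-1/2}\bg_j$ and use (\ref{SM}) to get
\[
Q=n^{-1/2}\sum_j\bg_j^*\bR\bs_j=n^{-1/2}\sum_j\beta_j\alpha_j .
\]
By (\ref{bounds}), $\beta_j$ is a Lipschitz function of $\bg_j^*\bR_j\bg_j$ with constant
$|z|^2/v^2$. So (\ref{mom}) gives $\rE|\beta_j-\rE_j\beta_j|^2\le K/n$. As
$\rE_j\alpha_j=0$, the Cauchy--Schwarz inequality yields
$|\rE\beta_j\alpha_j|=|\rE(\beta_j-\rE_j\beta_j)\alpha_j|\le K/n$. Thus
$|\rE Q|\le Kn^{-1/2}$.

For the variance, the same substitution gives the identity
\[
\bs^*\bR\bs-\bs_j^*\bR_j\bs_j
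=\frac1n-\beta_j\Big(\alpha_j-\frac1{\sqrt n}\Big)\Big(\tilde\alpha_j-\frac1{\sqrt n}\Big).
\]
Its right side has second absolute moment at most $K/n^2$. Also,
$n^{-1}\tr(\bB\bR-\bB_j\bR_j)=n^{-1}z\tr(\bR-\bR_j)$ has modulus at most $K/n$. By
(\ref{ES}), $\Var Q\le K/n$.

For general $\bC$, let $\bC_\varepsilon=\bC+\varepsilon\bI$ with $\varepsilon>0$. Condition on
$\bC$ and apply the above bound with $\bC_\varepsilon^{-1/2}\bGa$ in place of $\bGa$. This
shows that $Q(\bC_\varepsilon)\toP0$. Let $d>0$ be the distance from $0$ to the segment
joining $1$ and $-z$. Then
$|\bx^*(\bB-z\bC_\varepsilon)\bx|\ge d\,\bx^*(\bB+\bC)\bx$ for all $\bx$, and so
$\|(\bB-z\bC_\varepsilon)^{-1}\|\le d^{-1}\|(\bB+\bC)^{-1}\|$, also for $\varepsilon=0$. By
the resolvent identity,
\[
|Q(\bC)-Q(\bC_\varepsilon)|
\le\varepsilon\,|z|\,d^{-2}\|(\bB+\bC)^{-1}\|^2\big(\|\bs\|^2+n^{-1}\tr\bB\big).
\]
The last factor has bounded expectation, so the coefficient of $\varepsilon$ is $O_P(1)$.
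Let $p\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{lem}\label{shift}
Let $\bA_p$ and $\bA_p'$ be random Hermitian matrices with $\rank(\bA_p'-\bA_p)\le1$. Suppose
that for every $z\in\CC^+$,
\[
q_p(z):=\frac{\det(\bA_p'-z\bI)}{\det(\bA_p-z\bI)}\toP q(z)\notin(-\infty,0],
\]
where $q$ is non-random. Then for every $g\in C_c^\infty(\RR)$, the difference
$\Delta_p(g)=\tr g(\bA_p')-\tr g(\bA_p)$ converges in probability to a constant determined by
$g$ and $q$.
\end{lem}

\begin{proof}
By interlacing, the two eigenvalue counting functions differ by at most $1$. Integration by
parts gives
\begin{equation}\label{BV}
|\Delta_p(g)|\le\|g'\|_{L^1}
\end{equation}
for every smooth $g$ with integrable derivative.

Consider $\theta_z(t)=\arg(t-z)$, where $\arg$ is the principal argument. Its derivative is
the Poisson kernel $v/((t-u)^2+v^2)$, so $|\Delta_p(\theta_z)|\le\pi$. Moreover,
$\Delta_p(\theta_z)$ is an argument of $q_p(z)$. It therefore equals $\arg q_p(z)$ whenever
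$q_p(z)\notin(-\infty,0]$, and $\Delta_p(\theta_z)\toP\arg q(z)$.

The Poisson kernels span a dense subspace of $L^1(\RR)$. Choose finite linear combinations
$g_l$ of the $\theta_z$ with $\|g_l'-g'\|_{L^1}\to0$. Each $\Delta_p(g_l)$ has a constant
limit determined by $g_l$ and $q$. By (\ref{BV}), these constants form a Cauchy sequence and
$\Delta_p(g)$ converges in probability to its limit.
\end{proof}

\appendix
\section{Appendix: Test Functions Not Analytic on All of $I$}

We deduce (\ref{base}) from (Q1) for a general set $\cK$. This allows $f$ to be singular at
the origin or in a gap of the spectrum. The method is the standard one of Haagerup and
Thorbj{\o}rnsen (2005) and Najim and Yao (2016). We give the details because our entries are
not identically distributed. The notation is that of Section \ref{s5}, with
$\bGa=\bT_p^{1/2}$, and $m_p$, $\um_p$ are the transforms attached to $F^{y_n,H_p}$.

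\medskip\noindent
{\bf A resolvent bound.} We claim that for some integer $k$ and all non-real $z$ in a bounded
set,
\begin{equation}\label{apriori}
\rE|\tr\bR-p\,m_p(z)|\le K|v|^{-k},
\end{equation}
with $K$ independent of $z$. In proving this we take $v>0$ and allow the constants in
$O(\cdot)$ to contain a fixed power of $1/v$.

By (\ref{mom}), $\tr(\bR-\bR_j)=-\beta_j\bg_j^*\bR_j^2\bg_j$ is within $O(n^{-1/2})$ in $L^2$
of $-(\rE_j\beta_j)(\rE_j\bg_j^*\bR_j^2\bg_j)$. So $\Var\tr\bR=O(1)$ by (\ref{ES}).

For the mean, let $\bM$ be non-random with $\|\bM\|=O(1)$. By (\ref{bounds})--(\ref{ES}),
$\bg_j^*\bR_j\bM\bg_j$ has mean $n^{-1}\rE\tr\bR\bM\bT_p+O(1/n)$ and variance $O(1/n)$. In
particular $\Var\beta_j=O(1/n)$, and (\ref{SM}) gives
\[
\rE\,\bg_j^*\bR\bM\bg_j=(\rE\beta_j)\,n^{-1}\rE\tr\bR\bM\bT_p+O(1/n).
\]
Put $\tau=n^{-1}\rE\tr\bR\bT_p$ and $b=1/(1+\tau)$, and note that $\Im\tau\ge0$ and
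$\Im(z\tau)\ge0$. The case $\bM=\bI$ shows that $\rE\beta_j=b+O(1/n)$. Summing over $j$ and
using $\bB\bR=\bI+z\bR$, we obtain
\[
\rE\tr\bR\bM(b\bT_p-z\bI)=\tr\bM+O(1).
\]
Let $w=-b/z\in\CC^+$ and $\bD=(b\bT_p-z\bI)^{-1}=-z^{-1}(\bI+w\bT_p)^{-1}$. Both $|w|$ and
$\|\bD\|$ are at most $1/v$. The choices $\bM=\bD$ and $\bM=\bT_p\bD$ give, respectively,
\[
\rE\tr\bR=\tr\bD+O(1),\qquad
z':=-\frac1w+y_n\int\frac{t\,dH_p(t)}{1+tw}=z+O(1/n).
\]
If $|z'-z|\le v/2$, then $w=\um_p(z')$ by uniqueness in (\ref{MP}). Otherwise we use
$|w-\um_p(z)|\le2/v$. In both cases $|w-\um_p(z)|\le4|z'-z|/v^2=O(1/n)$. Hence
$\tr\bD$ is within $O(1)$ of $-z^{-1}\tr(\bI+\um_p(z)\bT_p)^{-1}=p\,m_p(z)$. This proves
(\ref{apriori}).

\medskip\noindent
{\bf Moving the contours.} Let $\Omega=\CC\setminus(\supp F^{y,H}\cup\{0\})$. By (\ref{MP}),
$\um$ is injective off the real axis, and hence on $\Omega$ by the open mapping theorem. So
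the kernel in (\ref{cov}) is analytic for distinct $z_1,z_2\in\Omega$. It is the
$z_1$-derivative of $\um'(z_2)/(\um(z_2)-\um(z_1))$.

Next put $\rho=y\int\um^2t^2(1+t\um)^{-2}dH(t)$. Differentiating (\ref{MP}) gives
$1-\rho=\um^2/\um'$, which is analytic on $\Omega$. Taking imaginary parts in (\ref{MP})
gives $|\rho|<1$ off the real axis, and hence on $\Omega$ by the maximum principle. Thus
$-\frac12\log(1-\rho)$ is analytic on $\Omega$, and its derivative is the kernel in
(\ref{mean}).

Consequently the contours in (Q1) can be deformed within $\Omega$, as long as they stay
disjoint. Since both kernels are derivatives of single-valued functions, $X_f=0$ when $f=1$
near $\cK$. It remains to prove the first half of (\ref{base}).

\medskip\noindent
{\bf Approximation.} Let $\chi$ be a smooth even function equal to $1$ near $0$, and put
$\Phi(u+iv)=\chi(v)\sum_{l=0}^k\phi^{(l)}(u)(iv)^l/l!$. Choose the support of $\chi$ so small
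that $f$ extends analytically to a neighbourhood of $\supp\Phi$. Then $\bar\partial\Phi$ is
$O(|v|^k)$ and vanishes on a complex neighbourhood of $\cK\cup\{0\}$. For $\delta\ge0$ set
\[
g_\delta(\zeta)=\frac1\pi\iint_{|v|>\delta}\frac{f(z)\,\bar\partial\Phi(z)}{\zeta-z}\,du\,dv .
\]
The Cauchy--Pompeiu formula gives $g_0=f\Phi$, which equals $\phi f$ on $\RR$. By
(\ref{apriori}), $\rE|X_p^0(\phi f)-X_p^0(g_\delta)|\le K\delta$ uniformly in $p$.

For $\delta>0$, the function $g_\delta$ is real analytic on $\RR$, so (Q1) applies to it.
Move the contours in its limiting mean and variance to fixed small contours around
$\cK\cup\{0\}$. On these, $g_\delta\to g_0$ uniformly as $\delta\to0$. Moreover $g_0=f$ near
$\cK$, and $g_0=0$ near the origin if $0\notin\cK$. So the means and variances converge to
those of $X_f$, and $X_p^0(\phi f)\Rightarrow X_f$. \qed

\begin{thebibliography}{99}\small

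\bibitem{BS04} Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics
of large-dimensional sample covariance matrices. {\it Ann. Probab.} {\bf 32}, 553--605.

\bibitem{BS10} Bai, Z. D. and Silverstein, J. W. (2010). {\it Spectral Analysis of Large
Dimensional Random Matrices}, 2nd ed. Springer, New York.

\bibitem{BY} Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large
dimensional sample covariance matrix. {\it Ann. Probab.} {\bf 21}, 1275--1294.

\bibitem{Bu} Bufetov, A. (2013). Kerov's interlacing sequences and random matrices.
{\it J. Math. Phys.} {\bf 54}, 113302.

\bibitem{CE} Cipolloni, G. and Erd\H{o}s, L. (2020). Fluctuations for differences of linear
eigenvalue statistics for sample covariance matrices. {\it Random Matrices Theory Appl.}
{\bf 9}. arXiv:1806.08751.

\bibitem{HT} Haagerup, U. and Thorbj{\o}rnsen, S. (2005). A new application of random
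matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. {\it Ann. of Math.}
{\bf 162}, 711--775.

\bibitem{Kr} Krein, M. G. (1953). On the trace formula in perturbation theory.
{\it Mat. Sbornik} {\bf 33}, 597--626.

\bibitem{NY} Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral
statistics of large random covariance matrices. {\it Ann. Appl. Probab.} {\bf 26},
1837--1887.

\bibitem{Pan} Pan, G. M. (2014). Comparison between two types of large sample covariance
matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 50}, 655--677.

\bibitem{PZ} Pan, G. M. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$
statistic under large dimension. {\it Ann. Appl. Probab.} {\bf 21}, 1860--1910.

\bibitem{SC} Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral
distribution of large dimensional random matrices. {\it J. Multivariate Anal.} {\bf 54},
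295--309.

\bibitem{St} Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics.
{\it Ann. Statist.} {\bf 14}, 753--758.

\bibitem{Z} Zheng, S. (2012). Central limit theorems for linear spectral statistics of large
dimensional $F$-matrices. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 48}, 444--476.

\bibitem{ZB} Zheng, S. and Bai, Z. D. (2013). A note on central limit theorems for linear
spectral statistics of large dimensional $F$-matrix. arXiv:1305.0339.

\bibitem{ZBY} Zheng, S., Bai, Z. D. and Yao, J. (2015). Substitution principle for CLT of
linear spectral statistics of high-dimensional sample covariance matrices with applications
to hypothesis testing. {\it Ann. Statist.} {\bf 43}, 546--591. arXiv:1404.6633.

\end{thebibliography}
\end{document}
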